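# The size of self-normalized tests for relevant hypotheses in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-normalized test of Dette, Kokot and Volgushev for the hypothesis $\|\mu\|^2\le\Delta$ is calibrated by linearizing the squared norm. Its limit is no longer pivotal if $\Delta$ is zero or small, or if the norm is not smooth. We ask how large the rejection probability can then become, over all means, thresholds, covariance operators, dimensions and norms. If the normalizer uses finitely many subsamples, the worst case is at most a constant multiple of the nominal level $\alpha$. If it uses a continuous weight $\omega$, the worst case is $\alpha^{\gamma+o(1)}$ as $\alpha\to0$. Here $\gamma=(\int\hat\omega^{2/3})^{3/2}/\int\omega$, and $\hat\omega$ is the slope of the least concave majorant of the primitive of $\omega$. The standard weights have $\gamma=1$, so their tabulated critical values are correct to first order for every norm simultaneously. The corresponding equivalence test, and the tests based on the long-run variance, do not have these properties.

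## 1 Introduction

Many testing problems for functional time series concern the norm of a mean function $\mu$, or of a difference of means or covariance operators. Small deviations from zero are often of no scientific interest, which leads to the *relevant hypotheses*
$$H_0:\|\mu\|^2\le\Delta\quad\text{versus}\quad H_1:\|\mu\|^2>\Delta. \tag{1.1}$$
For the $L^2$-norm, Dette, Kokot and Volgushev (2020), henceforth DKV, adapt the self-normalization of Lobato (2001) and Shao (2010) to (1.1). Their construction has been carried over to eigensystems, functional regression, discretely observed curves and high-dimensional data [see Dette and Kutta (2021), Dette and Tang (2022), Cai and Hu (2025) and Quanz and Dette (2025)].

The critical values of DKV rest on an asymptotically linear expansion. Their Remark 2.1 shows that for $\Delta=0$ the limit depends on the long-run covariance operator. The same difficulty occurs for $\Delta>0$ if the norm is only directionally differentiable.

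The literature responds by changing the procedure. Fang and Santos (2019) estimate the directional derivative, and Dette, Kokot and Aue (2020) combine a block bootstrap with estimated extremal sets of the supremum norm. Zhang and Shao (2026) reduce classical hypotheses to one dimension by sample splitting. Closest to our subject, Bastian (2026) obtains self-normalized tests for the supremum norm and $\Delta>0$ by smoothing the norm. These need a smoothing sequence, and are either conservative or rely on conditions on the extremal set.

In this paper we leave the statistic as it is and ask: *how much of its calibration survives when the linearization fails?* Since the dimension is unrestricted, it is not even clear that some finite critical value works in all cases. Let $\beta$ denote the largest rejection probability under $H_0$, in the Gaussian limit model, of the test with nominal level $\alpha$. We prove the following.

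1. Every normalizer of DKV has a finite critical value that is valid for all norms, all covariance operators and all $\Delta\ge0$. For the discrete normalizers used in their simulations, $\beta\le C\alpha$.
2. For a continuous weight, $\beta=\alpha^{\gamma+o(1)}$ with an explicit $\gamma\le1$, and we characterize the weights with $\gamma=1$. They include the uniform measure. The exponent is attained by maximum norms, constant means and Brownian errors.
3. Even for Hilbert norms, $\beta>\alpha$ always, and discarding the short subsamples lowers the exponent. The test based on the true long-run variance has size one, and the equivalence test has size of larger order than $\alpha$.

The question is in the spirit of Bakirov and Székely (2006) and Ibragimov and Müller (2010), who study the worst case of Student's test under unequal variances. There the nuisance parameter is a vector of variances, whereas here it is an arbitrary convex function. We know of no earlier bound of this kind for the test of DKV, even for the $L^2$-norm.

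Section 2 reduces the problem to a Gaussian one. Section 3 contains the main results, and Section 4 shows where they stop. All proofs are in the appendix.

## 2 Self-normalization without linearization

Let $(\mathbb X,\|\cdot\|)$ be a separable Banach space and let $X_j=\mu+\eta_j$ be observations in $\mathbb X$. For a probability measure $\nu$ on $(0,1)$ put
$$S_n(\lambda)=\frac1n\sum_{j=1}^{\lfloor n\lambda\rfloor}X_j,\qquad \hat{\mathbb T}_n=\|S_n(1)\|^2,\qquad \hat{\mathbb V}_n^2=\int\big[\|S_n(\lambda)\|^2-\lambda^2\|S_n(1)\|^2\big]^2\nu(d\lambda).$$
The test rejects $H_0$ whenever
$$\hat{\mathbb T}_n>\Delta+q\,\hat{\mathbb V}_n. \tag{2.1}$$
Its nominal level is
$$\alpha(q)=\mathbb P(\mathbb W>q),\qquad \mathbb W=\frac{\mathbb B(1)}{\big(\int\lambda^2(\mathbb B(\lambda)-\lambda\mathbb B(1))^2\nu(d\lambda)\big)^{1/2}},$$
where $\mathbb B$ is a standard Brownian motion. Throughout, $q>0$.

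To describe the actual level, let $B$ be a standard Brownian motion in $\mathbb R^d$. By time inversion, $B_{1/\lambda}$ represents the error of the mean of the first fraction $\lambda$ of the sample. For a convex function $g:\mathbb R^d\to\mathbb R$ with $g(0)=0$ define
$$V(g)^2=\int\lambda^4\big[g(B_{1/\lambda})-g(B_1)\big]^2\nu(d\lambda),\qquad \beta(q)=\sup_{d,\,g}\ \mathbb P\big(g(B_1)>qV(g)\big). \tag{2.2}$$
A non-zero linear $g$ gives $\alpha(q)$. A squared norm corresponds to $g(x)=\|m+Ax\|^2-\|m\|^2$ with a linear map $A$.

We make one assumption on the errors.

**(A)** The process $n^{-1/2}\sum_{j\le\lfloor n\lambda\rfloor}\eta_j$ converges weakly in $D([0,1],\mathbb X)$ to an $\mathbb X$-valued Wiener process $\Gamma$.

In $L^2$ this follows from the assumptions (A1)–(A4) of DKV [see Berkes, Horváth and Rice (2013)]. For other spaces see Heinrichs and Rodríguez (2026).

**Theorem 2.1.** *Assume (A) and let $R>0$.*

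*(a) Let $\mathcal U$ be a compact set of unit vectors in the support of $\Gamma(1)$. Then*
$$\limsup_{n\to\infty}\ \sup\ \mathbb P\big(\hat{\mathbb T}_n>\Delta+q\hat{\mathbb V}_n\big)\le\beta(q-),$$
*where the supremum is over all $\mu=ru$ with $0\le r\le R$, $u\in\mathcal U$, and all $\Delta\ge\|\mu\|^2$.*

*(b) For every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \sup_{\|\mu\|\le R,\ \Delta\ge\|\mu\|^2}\mathbb P\Big(\hat{\mathbb T}_n>\Delta+q\hat{\mathbb V}_n+\varepsilon\big(\sqrt{\Delta/n}+1/n\big)\Big)\le\beta(q).$$

*(c) If the errors are i.i.d. centered Gaussian and $\nu$ is supported on multiples of $1/n$, then (2.1) has probability at most $\beta(q)$ for all $\mu$ and all $\Delta\ge\|\mu\|^2$.*

The threshold $\Delta=0$ and thresholds that shrink with $n$ are included. Parts (b) and (c) place no restriction on the covariance or on the direction of $\mu$.

**Remark 2.1.** The proof of (a) and (b) uses only that $\sqrt n(S_n(\lambda)-\lambda\mu)$ has a Wiener limit. It therefore covers the two sample problem. It also covers a vector of such processes with a joint Wiener limit, normed by the largest of its $L^2$-norms. This is the form of the hypothesis on the largest of several jumps in Remark 3.2 of DKV.

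## 3 The worst case over all norms

### 3.1 Universal critical values

**Theorem 3.1.** *If the support of $\nu$ contains at least $K$ points of $(0,1)$, then $\beta(q)\le Cq^{-K}$, where $C$ depends only on $\nu$ and $K$. If $\nu$ has finite support, there is a constant $C_\nu$ such that*
$$\alpha(q)\le\beta(q)\le C_\nu\,\alpha(q)\qquad\text{for all }q>0.$$

In particular, $q^*_{1-\alpha}=\inf\{q:\beta(q)\le\alpha\}$ is finite for every $\nu$. Any larger critical value gives level $\alpha$ in the sense of Theorem 2.1, whatever the norm.

No rate is lost by this choice. The proof of Theorem 2.1 shows that, for bounded $\mu$, the lower confidence bound $\hat{\mathbb T}_n-q\hat{\mathbb V}_n$ is within $O_{\mathbb P}(\|\mu\|n^{-1/2}+n^{-1})$ of $\|\mu\|^2$.

### 3.2 The exact exponent

We now consider normalizers of the following form.

**(W)** $\lambda^2\nu(d\lambda)=\omega(\lambda)^2d\lambda$, where $\omega$ is continuous on $[0,1]$ and positive on $(0,1]$.

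The uniform measure has $\omega(\lambda)=\lambda$. In the next theorem $\nu$ need not be finite, so the weight $\omega\equiv1$ of Lobato (2001) and Shao (2010) is also admitted.

Let $\Omega(\lambda)=\int_0^\lambda\omega$. Let $\hat\Omega$ be the least concave majorant of $\Omega$ on $[0,1]$, and let $\hat\omega$ be its left derivative.

**Theorem 3.2.** *Under (W),*
$$\lim_{q\to\infty}\frac{\log\alpha(q)}q=-\frac12\int_0^1\omega,\qquad \lim_{q\to\infty}\frac{\log\beta(q)}q=-\kappa,\quad\text{where }\ \kappa=\frac12\Big(\int_0^1\hat\omega^{2/3}\Big)^{3/2}. \tag{3.1}$$
*Consequently, with $\gamma=2\kappa/\Omega(1)\in(0,1]$,*
$$\beta(q)=\alpha(q)^{\gamma+o(1)},\qquad \lim_{\alpha\to0}\frac{q^*_{1-\alpha}}{q_{1-\alpha}(\mathbb W)}=\frac1\gamma.$$
*Moreover, $\gamma=1$ if and only if*
$$\Omega(\lambda)\le\lambda\,\Omega(1)\qquad\text{for all }\lambda\in[0,1]. \tag{3.2}$$

Condition (3.2) holds for every nondecreasing $\omega$. For the uniform measure, both $\alpha(q)$ and $\beta(q)$ equal $e^{-q/4+o(q)}$. Thus the limit distribution varies with the norm and the covariance, but its upper tail is uniformly no heavier, on the exponential scale, than that of $\mathbb W$.

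We give an informal account of the formula. Rejection requires $B_s$ to follow the boundary of a level set of $g$ for $s\ge1$. Suppose the supporting hyperplane at time $s=1/\lambda$ has distance $\sqrt q\,h(\lambda)$ from the origin. Staying close enough to the boundary then has log-probability about $-\frac q8(\int\omega/h)^2$. Convexity forces a further cost of at least $\frac q2\int h^2$ for reaching these hyperplanes, with $h$ replaced by its running maximum in $s$. Minimizing the sum over monotone $h$ gives $\kappa q$. The work lies in making this uniform in the dimension and in $g$.

**Remark 3.1.** The lower bound in (3.1) is proved with $\mathbb X=(\mathbb R^m,\|\cdot\|_\infty)$ and $\mu=(1,\dots,1)$, with errors distributed as a Brownian motion observed at $m$ points. Restricting (2.2) to squared norms therefore does not change the exponent.

**Remark 3.2.** Suppose $\nu$ has density proportional to $e^{-2a\lambda}$ with $a>0$. Then $\lambda\omega-\Omega$ first increases and then possibly decreases, so (3.2) is equivalent to $\omega(1)\ge\Omega(1)$. Hence $\gamma=1$ exactly when $e^a\le1+a+a^2$, that is, for $a\le1.79\ldots$

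## 4 Hilbert norms and competing tests

Let $\beta^H(q)$ be the supremum in (2.2) over the functions $g(x)=|m+Ax|^2-|m|^2$, where $|\cdot|$ is a Euclidean norm. This $g$ describes the limit for $\mu=m/\sqrt n$, $\Delta=|m|^2/n$ and long-run covariance $C=AA^\top$. In this section $\nu$ is a probability measure.

**Theorem 4.1.**

*(a) For every $\nu$ and $q$ we have $\beta^H(q)>\alpha(q)$. If $q^2\int\lambda^2(1-\lambda)^2\nu(d\lambda)<1$, then $\beta^H(q)=1$.*

*(b) If $\nu$ is uniform on $(0,1)$, then $\beta^H(q)\ge\exp(cq^{1/3})\,\alpha(q)$ for some $c>0$ and all large $q$.*

*(c) If $\nu$ is uniform on $(\lambda_0,1)$ with $\lambda_0>0$, then $\beta^H(q)\ge\alpha(q)^{\sqrt{1-\lambda_0}+o(1)}$.*

*(d) Consider the test that rejects if $g(B_1)>u\tau$, where $\tau^2=4\langle m,Cm\rangle$ is the true long-run variance. For every $u$, the supremum of its rejection probability over $m$ and $A$ is one. The same holds if $m$ is replaced by its estimate $m+AB_1$ in $\tau^2$.*

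By (b), the factor $\alpha^{o(1)}$ in Theorem 3.2 cannot be replaced by a constant. By (c), the weight near $\lambda=0$ matters. It is often removed for technical convenience, as in Section 4 of DKV, and this strictly lowers the exponent.

**Remark 4.1.** All four statements come from the bias $\operatorname{tr}C/n$ of $\hat{\mathbb T}_n$. The normalizer $\hat{\mathbb V}_n$ grows with this bias, while $\tau$ does not. DKV report that in simulations their test keeps its level better than the test using the true $\tau$, which is consistent with Theorem 3.1 and part (d). In their hardest design ($n=100$, $\Delta=0.5$, autoregressive coefficient $0.8$) the standardized bias $\operatorname{tr}C/(\tau\sqrt n)$ is about $1.1$.

DKV also test for equivalence, rejecting $\|\mu\|^2>\Delta$ if $\hat{\mathbb T}_n\le\Delta-q\hat{\mathbb V}_n$. In the linear approximation this is the mirror image of (2.1). In the worst case it is not.

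**Proposition 4.1.** *Let $\beta^{\rm eq}(q)$ be the supremum of $\mathbb P(g(B_1)<-qV(g))$ over the scalar functions $g(x)=(a+x)^2-a^2$. For large $q$,*
$$\beta^{\rm eq}(q)\ge c\,\alpha(q)^{(K+1)/(2K)}\quad\text{if $\nu$ is supported on $K$ points},$$
$$\beta^{\rm eq}(q)\ge\exp\big(-C\sqrt{\log(1/\alpha(q))}\big)\quad\text{under (W)}.$$

For $K\ge2$ the ratio $\beta^{\rm eq}/\alpha$ is thus unbounded. Under (W) the size eventually exceeds every power of $\alpha$.

**Remark 4.2.** We do not obtain a usable numerical value of $q^*_{0.95}$. The constant in Theorem 3.1 is crude, and Theorem 3.2 concerns $\alpha\to0$. We also do not determine the exact exponent for weights that vanish near zero, and we do not treat estimated change points with vanishing jumps.

## Appendix: Proofs

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $a_-=\max(-a,0)$. The following facts are used. For (F2)–(F4) see Ledoux and Talagrand (1991) and Bogachev (1998).

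**(F1)** If $G$ is a Gaussian vector in $\mathbb R^d$ and $g$ is convex, then $u\mapsto\Phi^{-1}(\mathbb P(g(G)\le u))$ is concave [Ehrhard (1983)]. For continuous convex $g$ on a separable Banach space, $u\mapsto\mathbb P(g(G)\le u)$ is log-concave [see Bogachev (1998)].

**(F2)** Let $f$ be $L$-Lipschitz with respect to the Cameron–Martin norm $\|\cdot\|_H$ of $G$. Each one-sided deviation of $f(G)$ by more than $Lx$, $x\geq0$, has probability at most $\Phi(-x)$ if measured from the median. It has probability at most $e^{-x^2/2}$ if measured from the mean.

**(F3)** A bounded set $\mathcal P\subset\mathbb R^d$ has a $\zeta$-net $\mathcal N\subset\mathcal P$ with $\zeta^2\log|\mathcal N|\le C(\mathbb E\sup_{p\in\mathcal P}\langle p,B_1\rangle)^2$, where $C$ is universal (Sudakov).

**(F4)** For centered Gaussian $G$ and even $f\ge0$, $\ \mathbb Ef(G+x)\ge e^{-\|x\|_H^2/2}\,\mathbb Ef(G)$.

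**(F5)** Closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure [Royen (2014)].

**(F6)** For bounded, piecewise continuous $v\ge0$ on $[0,T]$,
$$\lim_{r\to0}r^2\log\mathbb P\Big(\int_0^Tv^2\mathbb B^2\le r^2\Big)=-\frac18\Big(\int_0^Tv\Big)^2$$
[Li (2001)]. For $T=1$ the same limit holds for the bridge $b(\lambda)=\mathbb B(\lambda)-\lambda\mathbb B(1)$. One inequality is Anderson's, and the other follows by intersecting with the independent event $|\mathbb B(1)|\le r^2$.

The function $g\equiv0$ never leads to rejection. We therefore assume in Sections A.2 and A.4 that $g$ is unbounded above.

### A.1 Proof of Theorem 2.1

For a path $x$ in $\mathbb X$ put $V_g(x)^2=\int\lambda^4[g(x(\lambda)/\lambda)-g(x(1))]^2\nu(d\lambda)$. Consider convex functions on $\mathbb X$ with
$$g(0)=0,\qquad |g(x)-g(x')|\le(2+\|x\|+\|x'\|)\|x-x'\|. \tag{A.1}$$
They satisfy $|\lambda^2g(x/\lambda)|\le2\|x\|+\|x\|^2$. By dominated convergence, $V_{g_n}(x_n)\to V_g(x)$ whenever such functions $g_n$ converge pointwise to $g$ and $x_n$ converges uniformly to a bounded path $x$.

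The process $\Gamma$ is the almost sure uniform limit of finite sums $\sum_{i\le d}e_i\mathbb B_i$, with $e_i\in\mathbb X$ and independent Brownian motions $\mathbb B_i$. Time inversion and Fatou's lemma give
$$\mathbb P\big(g(\Gamma(1))>qV_g(\Gamma)\big)\le\beta(q). \tag{A.2}$$

It suffices to treat $\Delta=\|\mu\|^2$. Take any admissible sequence $\mu_n=a_nu_n/\sqrt n$ with $a_n\geq0$ and $\|u_n\|=1$, and set
$$g_n(x)=\frac{\|a_nu_n+x\|^2-a_n^2}{1+a_n},\qquad\Gamma_n(\lambda)=\sqrt n\,(S_n(\lambda)-\lambda\mu_n).$$
Then $g_n$ satisfies (A.1), and
$$\frac n{1+a_n}\big(\hat{\mathbb T}_n-\|\mu_n\|^2,\ \hat{\mathbb V}_n\big)=\big(g_n(\Gamma_n(1)),\ V_{g_n}(\Gamma_n)\big). \tag{A.3}$$
In case (c), $\Gamma_n$ has the law of $\Gamma$ on the multiples of $1/n$, so (A.2) applies directly.

In general, $\Gamma_n$ converges weakly to $\Gamma$, because the rounding error is at most $R/\sqrt n$. By (A.1) and separability, every subsequence has a further subsequence along which $g_n\to g$ pointwise and $a_n\to a\in[0,\infty]$. Along it, (A.3) converges weakly to $(g(\Gamma(1)),V_g(\Gamma))$. Part (b) follows from the portmanteau theorem for the closed event $\{g\ge qV_g+\varepsilon\}$, together with (A.2).

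For (a) it remains to show that $\mathbb P(g(\Gamma(1))=0)=0$. Indeed, $\{g\ge qV_g\}$ is then almost surely contained in $\{g>q'V_g\}$ for every $q'<q$.

We may assume $u_n\to u\in\mathcal U$. If $a=0$, then $g=\|\cdot\|^2$ and $\Gamma(1)\ne0$ almost surely. If $a>0$, put $c=\min(a,1)$. Then
$$g(-cu)=\lim\frac{c^2-2a_nc}{1+a_n}<0.$$
The support of $\Gamma(1)$ is a linear space and so contains $-cu$. The distribution function of $g(\Gamma(1))$ is therefore positive at a negative argument. Being log-concave, it is continuous at $0$. $\square$

### A.2 Proof of Theorem 3.1

The next lemma uses (F1) to control a convex function of a Gaussian vector, as Paouris and Valettas (2018) do for lower deviations.

**Lemma A.1.** *Let $1=s_0<\dots<s_K\le T$ have gaps at least $\iota\in(0,1]$, and put $y=g(B_{s_K})$. Then*
$$\mathbb P\big(y>0,\ |g(B_{s_j})-y|\le\varepsilon y\text{ for }0\le j<K\big)\le C(K,T,\iota)\,\varepsilon^K.$$

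*Proof.* Put $r=\sqrt\iota/2$ and $\rho=\sqrt{1-\iota/T}$. We may assume $\varepsilon\le(1-\rho)/2$.

The inverse of the matrix $(s_i\wedge s_j)$ has quadratic form $x_0^2+\sum_j(x_j-x_{j-1})^2/(s_j-s_{j-1})\le4|x|^2/\iota$. So all eigenvalues of $(s_i\wedge s_j)$ are at least $r^2$. We can therefore write
$$B_{s_j}=m_j+rZ_j\qquad(j<K),$$
where the $Z_j$ are independent standard normal vectors, independent of the centered Gaussian vector $(m_0,\dots,m_{K-1},B_{s_K})$.

For $u>0$ let $\Psi(m,u)=\Phi^{-1}(\mathbb P(g(m+rZ_0)\le u))$. This function is finite. It is nondecreasing and concave in $u$ by (F1). By the Neyman–Pearson lemma it is $1/r$-Lipschitz in $m$.

On $\{y>0\}$ let $\xi_j=\Psi(m_j,\rho y)_-$, and otherwise let $\xi_j=0$. For $|u-y|\le\varepsilon y$, concavity bounds the conditional density of $g(B_{s_j})$ at $u$ by
$$\phi(\Psi(m_j,u))\,\frac{\Psi(m_j,u)-\Psi(m_j,\rho y)}{u-\rho y}\le\frac{1+\xi_j}{(1-\rho)y}.$$
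By conditional independence, the probability in the lemma is at most
$$\Big(\frac{2\varepsilon}{1-\rho}\Big)^K\,\mathbb E\prod_{j<K}(1+\xi_j).$$
By Hölder's inequality it suffices to show, with $L=\sqrt T/r$, that
$$\mathbb P\big(\xi_j>(2L+1)(t+1)\big)\le2\Phi(-t),\qquad t\ge0. \tag{A.4}$$

Let $\mathcal I=\{u>0:\mathbb P(y\le u)\ge\Phi(-t)\}$. Then $\mathbb P(y>0,\,y\notin\mathcal I)\le\Phi(-t)$.

Fix $u\in\mathcal I$. We have $g(cx)\le cg(x)$ for $0\le c\le1$, and $\sqrt{s_j/s_K}\le\rho$. Hence
$$\mathbb E\,\Phi(\Psi(m_j,\rho u))=\mathbb P(g(B_{s_j})\le\rho u)\ge\mathbb P(y\le u)\ge\Phi(-t).$$
If the median of $\Psi(m_j,\rho u)$ were at most $-(L+1)(t+1)$, then (F2) would bound the left side by $2\Phi(-t-1)<\Phi(-t)$. So the median is larger, and (F2) gives
$$\mathbb P\big(\Psi(m_j,\rho u)<-(2L+1)(t+1)\big)\le\Phi(-t).$$
These events are nested in $u$, so their union over $u\in\mathcal I$ obeys the same bound. This proves (A.4). $\square$

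To prove the theorem, choose $K$ disjoint compact intervals in $(0,1)$ of positive $\nu$-measure. Draw one point $\lambda_j$ from the normalized restriction of $\nu$ to each, independently of each other and of $B$.

On the rejection event $g(B_1)>0$. Given such a path, Markov's inequality shows that, with probability at least $2^{-K}$,
$$|g(B_{1/\lambda_j})/g(B_1)-1|\le c/q\quad\text{for all }j,$$
where $c$ depends only on $\nu$ and the intervals. For $q\ge2c$ this implies the event of Lemma A.1 with $\varepsilon=4c/q$. Thus $\beta(q)\le Cq^{-K}$.

If $\nu$ has exactly $K$ support points, then $(\mathbb B(1),b(\lambda_1),\dots,b(\lambda_K))$ has a positive continuous density. Hence $\alpha(q)\ge c\min(1,q^{-K})$, which gives the second assertion. $\square$

### A.3 Four technical results

**Lemma A.2.** *If $h$ is nonincreasing on $(0,1]$ and bounded away from $0$ and $\infty$, then $\|h\|_2\int_0^1\omega/h\ge2\kappa$. The infimum over such step functions equals $2\kappa$.*

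*Proof.* We use the level function argument of Halperin (1953). Integration by parts gives
$$\int\frac{\omega-\hat\omega}h=\int(\hat\Omega-\Omega)\,d(1/h)\ge0.$$
Hölder's inequality gives $\int\hat\omega^{2/3}\le(\int\hat\omega/h)^{2/3}(\int h^2)^{1/3}$.

Both are equalities for $h=\hat\omega^{1/3}$, since $\hat\omega$ is locally constant where $\hat\Omega>\Omega$. By (W) this $h$ is bounded away from $0$ and $\infty$, and it is a uniform limit of nonincreasing step functions. $\square$

**Lemma A.3.** *Let $0=t_0<t_1<\dots<t_m$, $x_0=0$ and $0\le\delta<1$. Suppose the vectors $x_i,p_i$ satisfy $\langle p_i,x_i\rangle\ge1-\delta$ for $1\le i\le m$, and $\langle p_i,x_{i+1}\rangle\le1+\delta$ for $1\le i<m$. With $h_i=1/|p_i|$ and $h_0=0$,*
$$\sum_{i=1}^m\frac{|x_i-x_{i-1}|^2}{t_i-t_{i-1}}\ \ge\ \sum_{i=1}^m\frac{(1-\delta)^2h_i^2-(1+\delta)^2h_{i-1}^2}{t_i}.$$

*Proof.* The left side equals $|x_m|^2/t_m+\sum_{i=1}^{m-1}Q_i$, where
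$$Q_i=\frac{|x_i|^2}{t_i}+\frac{|x_{i+1}-x_i|^2}{t_{i+1}-t_i}-\frac{|x_{i+1}|^2}{t_{i+1}}.$$
In any orthonormal basis, $Q_i$ is a sum of nonnegative coordinate contributions. Keeping only the direction of $p_i$ gives
$$Q_i\ge\frac{a^2}{t_i}+\frac{(a'-a)^2}{t_{i+1}-t_i}-\frac{a'^2}{t_{i+1}},\qquad\text{with } a\ge(1-\delta)h_i,\quad a'\le(1+\delta)h_i.$$
If $a'\ge0$, drop the middle term. If $a'<0$, the middle term exceeds $a'^2/t_{i+1}$. In both cases
$$Q_i\ge\frac{(1-\delta)^2h_i^2}{t_i}-\frac{(1+\delta)^2h_i^2}{t_{i+1}}.$$
Sum over $i$ and use $|x_m|\ge(1-\delta)h_m$. $\square$

For a nonempty closed convex set $\mathcal C\ne\mathbb R^d$, the signed distance to its boundary is
$$\varsigma(x)=\max_{|e|=1}\Big(\langle e,x\rangle-\sup_{z\in\mathcal C}\langle e,z\rangle\Big).$$

**Lemma A.4.** *For a Brownian motion $B$ with any starting point,*
$$\mathbb P\Big(\int_0^T\mathbf 1\{-\delta\le\varsigma(B_s)\le0\}\,ds\ge a\Big)\le\exp\Big(-\frac1{2T}\Big(\frac a{4\delta}-2\delta\Big)_+^2\Big).$$

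*Proof.* The function $\varsigma$ is convex, and $|\nabla\varsigma|=1$ almost everywhere. Choose a convex $F\in C^2$ with $F=0$ on $(-\infty,-2\delta]$, $0\le F'\le1$, and $F''=1/(2\delta)$ on $[-\delta,0]$.

Apply Itô's formula to mollifications of $\varsigma$, drop the nonnegative term containing their Laplacian, and pass to the limit. This gives
$$F(\varsigma(B_t))\ge\mathcal M_t+\frac12\int_0^tF''(\varsigma(B_s))\,ds,$$
where $\mathcal M$ is a continuous martingale with $\mathcal M_0=0$ and $\langle\mathcal M\rangle_t\le t$.

When the occupation time first reaches $a$, we have $\varsigma(B_t)\le0$, so the left side is at most $2\delta$. Then $\mathcal M_t\le2\delta-a/(4\delta)$, and the exponential martingale inequality applies. $\square$

**Lemma A.5.** *Let $b$ be a Brownian bridge on $[0,\ell]$ and let $c$ be a continuous function. If $0<\varepsilon<1$ and $0<a\le\varepsilon A^2$, then*
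$$\mathbb E\exp\Big(-\frac12\int_0^\ell\min\{a^2(b_s-c_s)^2,A^2\}\,ds\Big)\le e\sqrt{1+a\ell}\ e^{-(1-\varepsilon)a\ell/2}.$$

*Proof.* Let $U(v)=\min\{a^2v^2,A^2\}$ and $\varphi(v)=(1-\varepsilon)A\tanh(av/A)$. Since $U\ge A^2\tanh^2(av/A)$ and $\varepsilon A^2\ge a$, we have
$$\varphi'-\varphi^2+U\ge(1-\varepsilon)a.$$
Expanding $\int(f'+\varphi f)^2\ge0$ gives $\int f'^2\ge\int(\varphi'-\varphi^2)f^2$. So the operator $\frac12(-\partial^2+U)$ on $L^2(\mathbb R)$, and each of its translates, is bounded below by $(1-\varepsilon)a/2$.

The Feynman–Kac operator with potential $\frac12U(\cdot-c_s)$ over an interval of length $t$ therefore has norm at most $e^{-(1-\varepsilon)at/2}$. This is immediate for step functions $c$, and follows for continuous $c$ by dominated convergence.

Discard the first and last $t_0=\ell/(2+a\ell)$ units of time. With $\phi_t$ the $N(0,t)$ density, the expectation is at most
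$$\phi_\ell(0)^{-1}\|\phi_{t_0}\|_2^2\,e^{-(1-\varepsilon)a(\ell-2t_0)/2}.$$
The prefactor equals $\sqrt{1+a\ell/2}$, and $at_0\le1$. $\square$

### A.4 Proof of Theorem 3.2: the upper bound

Fix $\varepsilon\in(0,1/20)$. All constants, and all lower bounds imposed on $q$, depend only on $\varepsilon$ and $\omega$. They never depend on $d$ or $g$. Call an event *negligible* if its probability is at most $e^{-\kappa q}$ for large $q$.

Put $Y=B/\sqrt q$, and replace $g$ by $g(\sqrt q\,\cdot)$. Let $y=g(Y_1)$ and $w(s)=s^{-2}\omega(1/s)$. The rejection event is
$$\mathcal R=\Big\{y>0,\ \int_1^\infty w^2\,\big(g(Y_s)/y-1\big)^2ds<q^{-2}\Big\}.$$
Let $T=\varepsilon^{-2}$ and $\delta=\varepsilon^2$. Let $w_*$ and $w^*$ be the minimum and maximum of $w$ on $[1,T]$, and let $\Lambda^2=2/(\varepsilon^3w_*)$.

**Step 1: passing to the gauge.** For $u>0$ let $\mathcal C_u=\{g\le u\}$. Its polar $\mathcal C_u^\circ$ is compact and convex, contains $0$, and decreases in $u$. On $\{y>0\}$, the gauge of $\mathcal C_y$ is
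$$k(x)=\max_{p\in\mathcal C_y^\circ}\langle p,x\rangle.$$
Convexity along rays and $g(0)=0$ give $g\ge yk$ where $k>1$, and $g\le yk$ where $k\le1$. So $|g/y-1|\ge|k-1|$, and on $\mathcal R$
$$\int_1^\infty w^2\,(k(Y_s)-1)^2ds<q^{-2}. \tag{A.5}$$

**Step 2: removing steep faces.** For a constant $M$, let $\mathcal P_u=\{p\in\mathcal C_u^\circ:|p|\le M\}$ and $\tilde k(x)=\max_{p\in\mathcal P_y}\langle p,x\rangle$. Call $x$ *steep* if $|k(x)-1|\le\Lambda/q$ and $k(x)>\tilde k(x)$.

At a steep point, the maximizer $p$ in $k(x)$ has $|p|>M$. Using the direction $p/|p|$, we see that the signed distance of $x$ for the set $(1+\Lambda/q)\mathcal C_y$ lies in $[-2\Lambda/(Mq),0]$.

Let $E_1$ be the event that, during $[1,T]$, the path $Y$ spends time at most $\varepsilon/(w^*\Lambda)^2$ at steep points. Apply Lemma A.4 to $B$, given $B_1$, with a layer of width $2\Lambda/(M\sqrt q)$. It shows that we can fix $M$ so large that $\mathcal R\setminus E_1$ is negligible. On $\mathcal R\cap E_1$, (A.5) yields
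$$\int_1^Tw^2\min\{q^2(\tilde k(Y_s)-1)^2,\Lambda^2\}\,ds\le1+\varepsilon. \tag{A.6}$$

**Step 3: the remaining faces have small Gaussian width.** Write $\operatorname{wd}(\mathcal P)=\mathbb E\sup_{p\in\mathcal P}\langle p,Y_1\rangle$. For $\varrho>0$ let $\mathcal P$ be the union of $\{0\}$ and all $\mathcal P_u$ with $\operatorname{wd}(\mathcal P_u)\le\varrho$. This set is deterministic. Since the union is nested, $\operatorname{wd}(\mathcal P)\le\varrho$.

Let $E_2=\{\mathcal P_y\subset\mathcal P\}$. We claim that $\mathcal R\setminus E_2$ is negligible for every fixed $\varrho$.

Take $u$ with $\operatorname{wd}(\mathcal P_u)>\varrho$, and $T_1$ with $\log T_1\ge\max(1,6/\varrho)$. Define
$$F=\frac1{\log T_1}\int_1^{T_1}s^{-3/2}\max_{p\in\mathcal P_u}\langle p,Y_s\rangle\,ds.$$
By scaling, $\mathbb EF=\operatorname{wd}(\mathcal P_u)>\varrho$. On $\mathcal R\cap\{y\le u\}$ the maximum is at most $k(Y_s)$. Since $w>0$ on $[1,T_1]$, (A.5) gives $F\le3/\log T_1\le\varrho/2$ for large $q$.

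For a path with $x(0)=0$, the Cauchy–Schwarz inequality gives
$$\int_1^{T_1}s^{-3/2}|x(s)|\,ds\le2\sqrt{1+\log T_1}\,\|\dot x\|_2.$$
So $F$, as a functional of $B$, has squared Lipschitz constant at most $8M^2/(q\log T_1)$. By (F2),
$$\mathbb P(\mathcal R\cap\{y\le u\})\le\exp\Big(-\frac{q\varrho^2\log T_1}{64M^2}\Big).$$
The union of these nested events over all such $u$ obeys the same bound and contains $\mathcal R\setminus E_2$. Choosing $T_1$ large proves the claim.

**Step 4: discretization.** Small width permits a union bound over directions. This device comes from the theory of nonlinear large deviations [see Chatterjee and Dembo (2016) and Eldan (2018)].

Divide $[1,T]$ into $N$ intervals $I_j=[s_j,s_{j+1}]$, $0\le j<N$, of length $\ell$, and let $w_j=\min_{I_j}w$. Choose the following constants in turn:

- $N$ so large that $\max_{I_j}w\le(1+\varepsilon)w_j$ for all $j$ and $\delta^2/(8M^2\ell)>\kappa$;
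- $\zeta\le\varepsilon$ so small that $\delta^2/(8\zeta^2T)>\kappa$;
- $\varrho\le\delta/(4\sqrt T)$ so small that, by (F3), $\mathcal P$ has a $\zeta$-net $\mathcal N\subset\mathcal P$ with $|\mathcal N|^N\le e^{\varepsilon q}$.

Define the events
$$E_3=\{|\langle p,Y_s-Y_{s_j}\rangle|\le\delta\text{ for all }j,\ s\in I_j,\ p\in\mathcal P\},$$
$$E_4=\{|\langle p-p',Y_{s_j}\rangle|\le\delta\text{ for all }j\text{ and all }p,p'\in\mathcal P\text{ with }|p-p'|\le\zeta\}.$$
At a fixed time, each of these suprema has mean at most $2\varrho\sqrt T\le\delta/2$. The variances are at most $M^2\ell/q$ and $\zeta^2T/q$, respectively. By (F2), and Lévy's maximal inequality for $E_3$, both complements are negligible.

Put $\mathcal R'=\mathcal R\cap E_1\cap\dots\cap E_4$. For large $q$, (A.5) implies that each $I_j$ contains a time with $k(Y_s)\le1+\delta$. So on $\mathcal R'$
$$\langle p,Y_{s_j}\rangle\le1+2\delta\qquad\text{for all }p\in\mathcal P_y,\ j<N. \tag{A.7}$$
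Let $\mathcal G=\sigma(Y_{s_0},\dots,Y_{s_N})$. Let $G\in\mathcal G$ be the event that $y>0$ and that $E_2$, $E_4$ and (A.7) hold. Then $\mathcal R'\subset G$.

**Step 5: the cost of following the boundary.** Let
$$\mathcal A_j=\{p\in\mathcal P_y:\langle p,Y_{s_j}\rangle\ge1-2\delta\}.$$
If this compact convex set is nonempty, let $p_j$ be its element of least norm, and put $\sigma_j=|p_j|>0$ and $e_j=p_j/\sigma_j$. Then $\langle p,e_j\rangle\ge\sigma_j$ for all $p\in\mathcal A_j$. If it is empty, put $\sigma_j=\infty$ and let $e_j$ be a fixed unit vector. Set
$$\bar\sigma_j=\min(\sigma_j,1/\varepsilon),\qquad J=\sum_{j<N}\ell\,w_j\bar\sigma_j.$$
These quantities are $\mathcal G$-measurable.

On $I_j$ write $Y_s=Y_s^0+q^{-1/2}b_j(s)e_j$, where $b_j$ is the $e_j$-component of the bridge of $B$ over $I_j$. Given $\mathcal G$ and $Y^0$, the $b_j$ are independent standard Brownian bridges.

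If $\mathcal A_j\neq\emptyset$, the function
$$v\mapsto\max_{p\in\mathcal A_j}\langle p,Y_s^0+q^{-1/2}ve_j\rangle$$
increases with slope at least $\sigma_j/\sqrt q$. It equals $1$ at a unique point $c_j(s)$, which is continuous in $s$ and does not depend on the $b_i$. If $\mathcal A_j=\emptyset$, put $c_j=0$.

Work on $\mathcal R'$ with $q\geq\Lambda/\delta$. If $s\in I_j$ and $|\tilde k(Y_s)-1|\le\Lambda/q$, then by $E_3$ the maximizer in $\tilde k(Y_s)$ belongs to $\mathcal A_j$. Hence
$$|\tilde k(Y_s)-1|\ge\sigma_j|b_j(s)-c_j(s)|/\sqrt q.$$
At all other times the minimum in (A.6) equals $\Lambda^2$. Therefore
$$\Xi:=\sum_{j<N}\int_{I_j}w_j^2\min\{q\bar\sigma_j^2(b_j-c_j)^2,\Lambda^2\}\,ds\le1+\varepsilon\quad\text{on }\mathcal R'.$$

Suppose $J\ge\varepsilon$ and put $\theta=J/2$. Apply Lemma A.5 on $I_j$ with $a=q\theta w_j\bar\sigma_j$ and $A^2=q\theta^2w_j^2\Lambda^2$. The choice of $\Lambda$ ensures $a\le\varepsilon A^2$. Since $J$ is bounded by a constant,
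$$\mathbb P(\Xi\le1+\varepsilon\mid\mathcal G)\le e^{(1+\varepsilon)q\theta^2/2}\,\mathbb E\big[e^{-q\theta^2\Xi/2}\mid\mathcal G\big]\le Cq^{N/2}e^{-(1-3\varepsilon)qJ^2/8}.$$
For $J<\varepsilon$ use the trivial bound $1$. For large $q$ we obtain
$$\mathbb P(\mathcal R')\le e^{\varepsilon q}\,\mathbb E\big[\mathbf 1_G\,e^{-(1-3\varepsilon)qJ^2/8}\big]. \tag{A.8}$$

**Step 6: the cost of reaching the boundary.** With $s_{-1}=0$, define $Z\geq0$ by
$$Z^2=\max_\Pi\sum_{j=0}^{N-1}\frac{|\Pi(Y_{s_j}-Y_{s_{j-1}})|^2}{s_j-s_{j-1}}.$$
Here $\Pi$ ranges over the orthogonal projections onto spans of $N$-tuples from $\mathcal N$. For fixed $\Pi$, $q$ times the sum is chi-squared with at most $N^2$ degrees of freedom. Thus
$$\mathbb E\,e^{(1-3\varepsilon)qZ^2/2}\le e^{\varepsilon q}(3\varepsilon)^{-N^2/2}. \tag{A.9}$$

Work on $G$. If $\mathcal A_j\ne\emptyset$, choose $p_j'\in\mathcal N$ within $\zeta$ of $p_j$. By $E_4$ and (A.7),
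$$\langle p_j',Y_{s_j}\rangle\ge1-3\delta,\qquad\langle p_j',Y_{s_i}\rangle\le1+3\delta\quad(0\le i<N).$$
Put $h_j=1/|p'_j|\ge1/(\sigma_j+\varepsilon)$, and put $h_j=0$ if $\mathcal A_j=\emptyset$. Define the nonincreasing function
$$h(\lambda)=\max\{h_j:0\le j<N,\ s_j\le1/\lambda\}.$$

If $h\not\equiv0$, let $j_1$ be the first index with $h_j>0$. Let $j_{i+1}$ be the first index after $j_i$ with $h_j>(1+\varepsilon)h_{j_i}$, as long as there is one. With $h_{j_0}=0$ we have $h_{j_i}^2-h_{j_{i-1}}^2\ge\varepsilon h_{j_i}^2$.

Apply Lemma A.3, with $3\delta$ in place of $\delta$, to the vectors $p'_{j_i}$ and the projections of the $Y_{s_{j_i}}$ onto their span. Deleting time points does not increase the sum in the definition of $Z^2$. Hence
$$Z^2\ge\sum_i\frac{h_{j_i}^2-h_{j_{i-1}}^2-12\delta h_{j_i}^2}{s_{j_i}}\ge(1-12\varepsilon)\sum_i\frac{h_{j_i}^2-h_{j_{i-1}}^2}{s_{j_i}}\ge\frac{1-12\varepsilon}{(1+\varepsilon)^2}\,\|h\|_2^2.$$
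The resulting bound on $\|h\|_2$ is trivial if $h\equiv0$.

Let $\bar h=\max(h,\varepsilon)$. Then $1/\bar h(\lambda)\le\bar\sigma_j+\varepsilon$ for $1/\lambda\in I_j$, and $1/\bar h\le1/\varepsilon$ on $(0,1/T)$. Consequently
$$\int_0^1\omega/\bar h\le(1+\varepsilon)J+2\varepsilon\|\omega\|_\infty.$$
From here on $C_\omega$ denotes constants that depend only on $\omega$. Lemma A.2 gives
$$2\kappa\le(1+C_\omega\varepsilon)(Z+\varepsilon)(J+C_\omega\varepsilon).$$
Using $ab\le a^2+b^2/4$ and the triangle inequality in $\mathbb R^2$, we conclude that
$$Z^2/2+J^2/8\ge\kappa-C_\omega\varepsilon\quad\text{on }G.$$

Combining this with (A.8) and (A.9) gives, for large $q$,
$$\mathbb P(\mathcal R)\le4e^{-\kappa q}+(3\varepsilon)^{-N^2/2}\exp\big(2\varepsilon q-(1-3\varepsilon)(\kappa-C_\omega\varepsilon)q\big),$$
uniformly in $d$ and $g$. Letting $q\to\infty$ and then $\varepsilon\to0$ proves $\limsup q^{-1}\log\beta(q)\le-\kappa$. $\square$

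### A.5 Proof of Theorem 3.2: the lower bound and the remaining assertions

Let $1=s_1<\dots<s_m<s_{m+1}=\infty$ and $0=h_0<h_1<\dots<h_m$. Let $j(s)=j$ on $[s_j,s_{j+1})$, with $j(s)=1$ for $s<1$, and put $h(\lambda)=h_{j(1/\lambda)}$. In $\mathbb R^m$ define
$$c_i=(h_i^2-h_{i-1}^2)^{1/2},\qquad p_j=h_j^{-2}(c_1,\dots,c_j,0,\dots,0),\qquad g(x)=\max_j\langle p_j,x\rangle.$$
We have $\langle p_i,p_j\rangle=\min(h_i^{-2},h_j^{-2})$. So $g(B_1)$ is the directional derivative of $\|\cdot\|_\infty$ at $(1,\dots,1)$, evaluated at a sampled Brownian motion. This is the model of Remark 3.1.

The path with coordinates $x_i(s)=c_i\min(s/s_i,1)$ has energy
$$\|\dot x\|_2^2=\sum_ic_i^2/s_i=\|h\|_2^2.$$
Moreover, $\langle p_j,x(s)\rangle$ increases strictly to $1$ on $[0,s_j]$ and then stays there.

Let $(p_j^*)$ be the basis dual to $(p_j)$, and put
$$x^\varepsilon(s)=x(s)-\varepsilon\sum_{j<m}\min\{(s-s_{j+1})_+,1\}\,p_j^*.$$
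Then $\langle p_j,x^\varepsilon(s)\rangle=1$ on $[s_j,s_{j+1})$. Elsewhere it is at most $1-c\min\{1,\operatorname{dist}(s,[s_j,s_{j+1}))\}$ for some $c>0$.

Let $W_s=\int_0^sh_{j(t)}\langle p_{j(t)},dB_t\rangle$, which is a standard Brownian motion. Let $F$ be the intersection of the three symmetric convex events
$$\{|B_s|\le q^{-1/4}s\text{ for all }s\ge1\},\qquad\Big\{\max_{j\le m}|B_{s_j}|\le q^{-1}\Big\},\qquad\Big\{\int_1^\infty\frac{w^2W_s^2}{h_{j(s)}^2}\,ds\le\frac{(1-\varepsilon)^2}q\Big\}.$$
By time inversion, the first has probability at least $e^{-C\sqrt q}$. The second has probability at least $cq^{-m^2}$. Time inversion and (F6) apply to the third. With $J=\int_0^1\omega/h$, (F5) gives
$$\log\mathbb P(F)\ge-\frac{qJ^2}{8(1-\varepsilon)^2}+o(q).$$

On $F$, put $Y=B/\sqrt q$ and $U_s=g(x^\varepsilon(s)+Y_s)$. For all $s\ge1$ we have $|U_s-1|\le Cq^{-3/4}s$. The maximum in $g$ is attained at $j(s)$, except possibly when $s$ is within $Cq^{-3/4}$ of one of $s_2,\dots,s_m$, or when $s\ge q^{3/4}/C$. Since $w(s)=O(s^{-2})$, these exceptional times contribute $O(q^{-9/4})$ to $\int w^2(U_s-1)^2ds$.

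At all other times
$$U_s-1=\frac{W_s}{h_{j(s)}\sqrt q}+O(q^{-3/2}),$$
and in particular $U_1=1+O(q^{-3/2})$. For large $q$ it follows that
$$\Big(\int_1^\infty w^2(U_s-U_1)^2ds\Big)^{1/2}\le\frac{1-\varepsilon}q+O(q^{-9/8})<\frac{U_1}q.$$
As $g$ is positively homogeneous, the test rejects whenever $B-\sqrt q\,x^\varepsilon\in F$. Applying (F4) and letting $\varepsilon\to0$ gives
$$\liminf_{q\to\infty}q^{-1}\log\beta(q)\ge-\tfrac12\|h\|_2^2-\tfrac18J^2.$$
For the best scalar multiple of $h$, the right side equals $-\frac12\|h\|_2\int\omega/h$. Lemma A.2 now gives the lower bound $-\kappa$.

For the nominal level we have $\alpha(q)=\mathbb E\,\Phi(-q\|\omega b\|_2)$. By (F6) and Laplace's method,
$$q^{-1}\log\alpha(q)\to-\inf_{z>0}\Big(\frac{z^2}2+\frac{\Omega(1)^2}{8z^2}\Big)=-\frac{\Omega(1)}2. \tag{A.10}$$
This holds for any bounded, piecewise continuous $\omega\ge0$ with $\Omega(1)>0$.

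Finally, $\int\hat\omega=\Omega(1)$. By Jensen's inequality $\gamma\le1$, with equality exactly when $\hat\omega$ is constant. This is condition (3.2). $\square$

### A.6 Proofs of the results in Section 4

**Proof of Theorem 4.1.** For $t>0$ consider
$$g(x_0,\dots,x_d)=\Big(R+\frac{x_0}{2R}\Big)^2-R^2+\frac td\sum_{i=1}^dx_i^2.$$
As $R,d\to\infty$, the process $\lambda^2g(B_{1/\lambda})$ converges to $\lambda\mathbb B(\lambda)+t\lambda$ in mean square, uniformly in $\lambda$. Put $\chi(\lambda)=1-\lambda$ and $N_t=\|\lambda(b+t\chi)\|_{L^2(\nu)}$. Then
$$\beta^H(q)\ge\pi(t):=\mathbb E\,\Phi(t-qN_t),\qquad\pi(0)=\alpha(q).$$

(a) The map $t\mapsto N_t$ is Lipschitz, and its derivative at $0$ is odd in $b$. Hence $\pi'(0)=\mathbb E\,\phi(qN_0)>0$. If $q\|\lambda\chi\|_{L^2(\nu)}<1$, then $\pi(t)\to1$ as $t\to\infty$.

(b) Let $\delta=(2q)^{-2/3}$ and $\chi_\delta(\lambda)=\chi(\lambda)\min(1,\lambda/\delta)$. Then $\|\chi_\delta'\|_2^2\le2/\delta$ and $q\|\lambda(\chi-\chi_\delta)\|_2\le1/2$. By (F4),
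$$\pi(t)\ge e^{-t^2/\delta}\,\mathbb E\,\Phi(t/2-qN_0).$$
We have $\Phi(t/2-x)\ge e^{tx/2-t^2/8}\Phi(-x)$. By (F6), $\mathbb P(qN_0\le\sqrt q/4)=e^{-q/2+o(q)}=o(\alpha(q))$. So for large $q$
$$\pi(t)\ge\tfrac12\alpha(q)\exp\big(t\sqrt q/8-t^2/8-t^2(2q)^{2/3}\big).$$
Take $t=q^{-1/6}/32$.

(c) Here $\omega(\lambda)=\lambda(1-\lambda_0)^{-1/2}\mathbf 1\{\lambda>\lambda_0\}$. With $w(s)=s^{-2}\omega(1/s)$ and scalar $B$,
$$\pi(t)=\mathbb P\Big(B_1+t>q\,\big\|w(s)\big(B_s-B_1+t(s-1)\big)\big\|_{L^2[1,1/\lambda_0]}\Big).$$
Take $t=\lambda_0z\sqrt q$. Require $B_1>(1-\lambda_0)z\sqrt q$, and require the norm to be at most $z/\sqrt q$. By independence, (F4) and (F6),
$$q^{-1}\log\pi(t)\ge-\frac{(1-\lambda_0)^2z^2}2-\frac{\lambda_0(1-\lambda_0)z^2}2-\frac{\Omega(1)^2}{8z^2}+o(1).$$
The best $z$ gives $-\frac12\sqrt{1-\lambda_0}\,\Omega(1)$. Compare this with (A.10).

(d) In the model above $\tau=1$, and its plug-in version tends to $1$ in probability. The rejection probability therefore tends to $\Phi(t-u)$, and $t$ is arbitrary. $\square$

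**Proof of Proposition 4.1.** Put $\mathbb B(\lambda)=\lambda B_{1/\lambda}$. Suppose that $|a\lambda+\mathbb B(\lambda)|\le r$ at $\lambda=1$ and on the support of $\nu$. Then $V(g)\le r^2$ and $g(B_1)\le r^2-a^2$. So $g(B_1)<-qV(g)$ if $a^2=(q+2)r^2$.

For $K$ support points take $a=1$. The event then has probability at least $cq^{-(K+1)/2}$, while $\alpha(q)\le Cq^{-K}$.

Under (W) take $r=q^{-1/4}$. By (F4), the probability is at least
$$e^{-a^2/2}\,\mathbb P\Big(\sup_{[0,1]}|\mathbb B|\le r\Big)\ge e^{-C\sqrt q}.$$
The claim follows from (A.10). $\square$
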